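# The factor two in scenario reduction with polyhedral discrepancies

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 68Q17, 11K38.

*Key words and phrases.* Stochastic programming, mixed-integer, scenario reduction, discrepancy, hardness of approximation.

**Abstract**

A distribution with $N$ scenarios is to be replaced by a reweighted subset of them, the error being a polyhedral discrepancy with $k$ facet directions. If some $n$ scenarios attain the error $\tau$, then $O(\eta^{-2}n\log(2k))$ sampled scenarios attain $2\tau+\eta$ with probability at least $3/4$. When the recourse matrix is part of the input, no randomized polynomial-time algorithm improves the factor two unless NP = RP. This holds in a fixed dimension that depends on the tolerances, even if $n\le k^{\varepsilon}$ and a small constant multiple of $k$ scenarios may be kept. A randomized algorithm with an oracle for mixed-integer programming attains $\tau+\eta$ with $O(\eta^{-4}n\log^2(2kN))$ scenarios. With the recourse matrix in the input, deciding whether $n$ scenarios attain $\tau$ is $\Sigma_2^p$-complete in every fixed dimension $s\ge5$.

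## 1 Introduction

A mixed-integer two-stage stochastic program with random right-hand side has the form

$$\min\Big\{\langle c,x\rangle+\int_{\mathbb R^s}\Phi(\xi-Tx)\,\mathbb P(d\xi):x\in X\Big\},$$

where $\Phi(u)$ is the least cost of nonnegative recourse decisions $y_1,y_2$ with $Wy_1+\bar Wy_2=u$ and $y_2$ integer. Under standard assumptions, changes of its optimal value are controlled by a discrepancy distance that depends on the recourse matrix $W$ [11, 17].

Let $a^1,\dots,a^k\in\mathbb R^s$ be normals of the facets of the cone $\operatorname{pos}W=\{Wy:y\ge0\}$ and of the unit cube, one for each direction. Let $\mathcal B$ consist of the polyhedra

$$B=\{\xi\in\mathbb R^s:\underline b_j\le\langle a^j,\xi\rangle\le\bar b_j,\ j=1,\dots,k\},\tag{1}$$

where infinite bounds are allowed. The polyhedral discrepancy is

$$\alpha(\mathbb P,\mathbb Q):=\sup_{B\in\mathcal B}|\mathbb P(B)-\mathbb Q(B)|.$$

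For $k=s$ it is the rectangular discrepancy. If $\mathbb P$ is supported by a set $\Xi$ of $N$ scenarios, optimal scenario reduction asks for

$$\Delta_n:=\min\{\alpha(\mathbb P,\mathbb Q):\mathbb Q\text{ is a probability measure on }\Xi\text{ with at most }n\text{ atoms}\}.\tag{2}$$

Henrion, Küchler and Römisch [11, 12] compute the best probabilities on a given support by linear programming. They choose the support by greedy heuristics, by branch and bound, or from Quasi-Monte Carlo points. They report that the greedy heuristics are often far from optimal and that they know no mixed-integer linear reformulation of (2). This raises the question of what any efficient method can guarantee.

Computing the star discrepancy is NP-hard, and W[1]-hard in the dimension [6, 8]. Finding a convex polytope of maximum weight is NP-hard in dimension three [1]. The closest result on choosing a support is due to Clément, Doerr and Paquete [4]: selecting an equally weighted subset of least star discrepancy is NP-hard. For Wasserstein distances, constant-factor algorithms for scenario reduction are given in [15]. The worst-case size of $\Delta_n$ for rectangles in fixed dimension is studied in [2, 21]. Finally, $\mathcal B$ has Vapnik–Chervonenkis dimension at most $2k$, so $O(k/\eta^2)$ sampled scenarios attain the discrepancy $\eta$ [10, 20].

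We consider the range in which the last bound is of no use because far fewer than $k$ scenarios are wanted. The benchmark is the optimal value $\Delta_n$ of the given instance. The following example shows how a good support can gain a factor two over a sample.

**Example 1.1.** *Let $s$ be even and let $\mathcal B$ be the rectangles in $\mathbb R^s$. Write $e^i$ for the unit vectors and $\mathbf 1$ for their sum. Let $\mathbb P$ be uniform on the points $\xi^i=i(\mathbf 1-e^i)$, $i=1,\dots,s$. The inequality $\xi_i\ge1$ removes $\xi^i$ and no other scenario. Hence every measure on $m$ of these points has discrepancy at least $1-m/s$.*

*Now put $o=\frac{s+1}2\mathbf 1$ and $\mathbb Q=\frac12(\delta_0+\delta_o)$. A rectangle containing $0$ and $o$ contains at least half of the $\xi^i$. A rectangle missing $o$ contains at most $s/2+1$ of them. Thus $\alpha(\mathbb P,\mathbb Q)\le\frac12+\frac1s$.*

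*If $0$ and $o$ are added to $\Xi$ with very small probabilities, a sample of size $m\ll s$ is likely to miss both. Its error is then almost $2\Delta_2$, even after optimal redistribution.*

In Section 2 we show that sampling $O(\eta^{-2}n\log(2k))$ scenarios loses no more than this factor and an additive $\eta$. Section 3 constructs recourse matrices with prescribed polyhedra. They are used in Section 4 for the main result, Theorem 4.1: unless NP = RP, the factor two is the limit for polynomial-time algorithms that receive $W$ as input. Section 5 shows that a mixed-integer programming oracle removes the factor, at the price of more scenarios. Section 6 proves that the exact problem, with $W$ in the input and $s\ge5$ fixed, is $\Sigma_2^p$-complete.

## 2 Scenario reduction by sampling

A *trace* is a set $B\cap\Xi$ with $B\in\mathcal B$. For measures on $\Xi$ only traces matter. Logarithms are natural, and the data of all computational problems are rational.

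The next lemma counts sets of the kind used in [11, Propositions 3.2 and 3.4] to compute the coefficients of the redistribution problem. The use of such inner and outer sets in a union bound is the familiar bracketing argument, cf. [7]. Describing them by a few data points follows the idea of sample compression [13].

**Lemma 2.1.** *Let $n\ge1$ and $S\subset\Xi$ with $|S|\le n$. There is a family $\mathcal A(S)$ of at most $(2k+3)^n$ traces such that every trace $B$ admits $B^-,B^+\in\mathcal A(S)$ with*

$$B^-\subset B\subset B^+\quad\text{and}\quad B^-\cap S=B^+\cap S.$$

*Proof.* Let $B^-$ be the trace of the smallest polyhedron (1) containing $B\cap S$, or the empty set if $B\cap S=\emptyset$. There are at most $2^n$ such sets.

Each $\xi\in S\setminus B$ violates an inequality defining $B$. Hence some $a(\xi)\in\{\pm a^1,\dots,\pm a^k\}$ satisfies $\langle a(\xi),\xi'\rangle<\langle a(\xi),\xi\rangle$ for all $\xi'\in B$. Put

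$$B^+:=\{\xi'\in\Xi:\langle a(\xi),\xi'\rangle<\langle a(\xi),\xi\rangle\text{ for all }\xi\in S\setminus B\}.$$

This set is a trace because $\Xi$ is finite. It contains $B$ and misses $S\setminus B$. It is determined by one of $2k+1$ choices for each point of $S$. Finally, $2^n+(2k+1)^n\le(2k+3)^n$. □

**Theorem 2.2.** *Let $\mathbb P_m$ be the empirical measure of $m$ independent draws from $\mathbb P$. For every $n\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\alpha(\mathbb P,\mathbb P_m)\le2\Delta_n+\sqrt{\frac{n\log(2k+3)+\log(2/\beta)}{2m}}.$$

*Proof.* Denote the square root by $\eta$. Let $\mathbb Q^*$ solve (2) and let $S$ be its support. By Hoeffding's inequality, $|\mathbb P_m-\mathbb P|\le\eta$ on all of $\mathcal A(S)$, except with probability at most $2(2k+3)^ne^{-2m\eta^2}=\beta$.

For every trace $B$ we have $\mathbb Q^*(B^+)=\mathbb Q^*(B^-)$, and therefore $\mathbb P(B^+)-\mathbb P(B^-)\le2\Delta_n$. It follows that

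$$\mathbb P_m(B)-\mathbb P(B)\le\mathbb P_m(B^+)-\mathbb P(B^-)\le2\Delta_n+\eta.$$

In the same way, $\mathbb P(B)-\mathbb P_m(B)\le\mathbb P(B^+)-\mathbb P_m(B^-)\le2\Delta_n+\eta$. □

## 3 Constructing the recourse matrix

For the lower bounds we want each facet direction to remove a prescribed set of scenarios. The class (1) also contains all translates of a facet, in both orientations. We control these by making all directions order the remaining scenarios in the same way.

**Definition 3.1.** *A finite ordered set $Z\subset\mathbb R^s$ is* graded *with* zero sets *$K_1,\dots,K_k\subset Z$ if each function $\langle a^j,\cdot\rangle$ vanishes on $K_j$ and is positive and strictly increasing along $Z\setminus K_j$. For $J\subset\{1,\dots,k\}$ we put $K_J:=\bigcup_{j\in J}K_j$.*

**Proposition 3.2.** *Let $Z$ be graded.*

*(a) For every $J$ there is $B\in\mathcal B$ with $B\cap Z=Z\setminus K_J$. If some zero set is empty, $B$ can be chosen with $0\notin B$.*

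*(b) For every $B\in\mathcal B$ there are an index set $J$, a final segment $F$ and an initial segment $I$ of $Z$, and a zero set $K$ such that*

$$(F\cap I)\setminus K_J\ \subset\ B\cap Z\ \subset\ \big(F\cap(I\cup K)\big)\setminus K_J.\tag{3}$$

*If $0\in B$, one can take $J=\emptyset$ and $F=Z$.*

*Proof.* For (a), choose $\underline b_j>0$ small for $j\in J$ and impose no other bounds. To exclude the origin, add to $J$ an index whose zero set is empty.

For (b), if some $\bar b_j$ is negative, then $B$ misses $Z\cup\{0\}$ and we take $F=\emptyset$. Otherwise the upper bound in direction $j$ keeps exactly $I_j\cup K_j$ for an initial segment $I_j$. Let $I$ be a shortest of these segments and $K$ the corresponding zero set.

A lower bound $\underline b_j\le0$ keeps all of $Z$. A lower bound $\underline b_j>0$ excludes the origin and keeps exactly $F_j\setminus K_j$ for a final segment $F_j$. Take $J=\{j:\underline b_j>0\}$ and $F=Z\cap\bigcap_{j\in J}F_j$. □

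Graded sets can be realized in fixed dimension by the classical lifting of polynomials to linear functions. In one variable this is the moment curve, which is also used for hardness proofs in [1].

**Proposition 3.3.** *Fix $r$ and $D$, and let $s=\binom{r+D}{r}$. Suppose we are given*

- *an ordered set $Z=\{z_1,z_2,\dots\}$ of finitely many vectors with $r$ positive integer entries, and*
- *integer polynomials $f_1,\dots,f_{k_0}$ of degree at most $D$, where $k_0\ge2$, which are nonnegative on $Z$ and whose sets of zeros $K_j\subset Z$ are pairwise incomparable under inclusion.*

*Then one can compute in polynomial time a matrix $W$ with $s$ rows and an embedding of $Z$ into $\mathbb R^s\setminus\{0\}$ such that $k=k_0+s$ and $Z$ is graded. Its zero sets are $K_1,\dots,K_{k_0}$ and $s$ empty sets.*

*Proof.* Let $v(z)\in\mathbb R^s$ list the monomials of degree at most $D$, and write $f_j(z)=\langle a^j,v(z)\rangle$. Let the integer $R$ exceed all values of these monomials and polynomials on $Z$. Embed $z_i$ as $R^iv(z_i)$.

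At this point, each $a^j$ and each unit vector takes either the value $0$ or a value in $[R^i,R^{i+1})$. The unit vectors never take the value $0$. This gives the grading.

Consider the cone $C=\{\xi:\langle a^j,\xi\rangle\ge0,\ j\le k_0\}$. At the point $\sum_{z\in K_j}v(z)$, the $j$-th inequality is tight and, by incomparability, all others are strict. Moreover, $a^j\ne0$ since $K_j\ne Z$. Hence $C$ has interior points and its facet normals are exactly $a^1,\dots,a^{k_0}$. Their zero sets are distinct and nonempty, so they are parallel neither to each other nor to a unit vector.

To obtain $W$ with $\operatorname{pos}W=C$, intersect $C$ with each of the $2^s$ orthants and list the extreme rays. Each ray is determined by $s-1$ tight inequalities, so this takes polynomial time for fixed $s$. □

As a first application of Proposition 3.2, we show that the sample size $n\log k$ in Theorem 2.2 has the right order.

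**Example 3.4.** *Let $\eta\in(0,1)$ and let $L\ge\log_2n$ and $\eta L$ be positive integers. Let $\mathbb P$ be uniform on $n$ consecutive blocks of $L$ scenarios. Introduce one coordinate for each block and each subset $Y$ of it that has at most $\eta L$ elements and avoids its first element. This coordinate is $0$ on the part of the block outside $Y$. At every other scenario it equals the position of that scenario. The set is graded for rectangles, and $k\le n2^L$.*

*Give probability $1/n$ to the first element of each block. In (3), at most three blocks contain an end of $F\cap I$ or meet $K$. Each other block contributes an error of at most $\eta/n$. Hence $\Delta_n\le\eta+3/n$.*

*Now draw $m\le\frac12\eta^2n\log_2k$ scenarios, so that $m\le\eta^2nL$. In each block with at most $\eta L$ draws, keep just the drawn scenarios other than the first element. Remove all other blocks. The resulting rectangle has $\mathbb P$-measure at most $\eta$. By Markov's inequality, a given draw is lost with probability at most $\eta+1/L\le2\eta$. Thus $\mathbb E\,\alpha(\mathbb P,\mathbb P_m)\ge1-3\eta$.*

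## 4 Optimality of the factor two

**Theorem 4.1.** *Let $\tau\in(0,1/4]$ and $\varepsilon\in(0,\tau/2)$ be rational. There are a dimension $s$ and a constant $c>0$ for which the following task is hard.*

> *Given $W$, a discrete distribution $\mathbb P$ on $\mathbb R^s$ and $n\le k^\varepsilon$ such that $\Delta_n\le\tau+\varepsilon$, find a probability measure $\mathbb Q$ on at most $ck$ scenarios of $\mathbb P$ with $\alpha(\mathbb P,\mathbb Q)\le2\tau-\varepsilon$.*

*A polynomial-time algorithm for this task implies* P = NP. *A randomized polynomial-time algorithm with success probability at least $2/3$ implies* NP = RP.

By Theorem 2.2, the factor two cannot be replaced by a larger one. By the sampling bound $O(k/\eta^2)$ from Section 1, the number $ck$ cannot be replaced by one of larger order.

The instance will consist of two parts, each encoding a Boolean formula. A satisfiable part behaves like Example 1.1 and should be replaced by two special scenarios. An unsatisfiable part is well represented by a few of its own scenarios. Any measure that beats the factor two then reveals which part is which.

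We use the following consequence of the PCP theorem [3] and the parallel repetition theorem [14].

> For every $\gamma>0$ and every sufficiently large integer $q$, a Boolean formula $\varphi$ can be transformed in polynomial time into a nonempty list of constraints $(x_{u_e},x_{v_e})\in R_e$, $e=1,\dots,E$, with $u_e\ne v_e$ and $\emptyset\ne R_e\subset\mathbb Z_q^2$. If $\varphi$ is satisfiable, some assignment satisfies all constraints. Otherwise every assignment satisfies at most $\gamma E$ of them.

Fix $\eta\le\varepsilon/5$ such that $1/\eta$ is an integer, and put $\gamma=\frac\eta2(\eta^3/6)^3$. Choose an admissible $q$ for which $t:=\eta q$ is an integer.

We discard unused variables and add a new variable $x_*$. A *label* is a pair consisting of a variable and a value in $\mathbb Z_q$. A *term* of the constraint $e$ is a set of three labels

$$\{(*,\sigma),\ (u_e,x+\sigma),\ (v_e,y+\sigma)\},\qquad(x,y)\in R_e,\ \sigma\in\mathbb Z_q.$$

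A set $C$ of labels *covers* $e$ if it contains a term of $e$. We write $\operatorname{cov}(C)$ for the fraction of covered constraints.

Let $\pi$ be the distribution on labels obtained by choosing, uniformly, a constraint $e$, one of the variables $*,u_e,v_e$, and a value. Every term $T$ satisfies $\pi(T)\le1/q$.

**Lemma 4.2.** *If $\varphi$ is satisfiable, the labels can be partitioned into $q$ sets of $\pi$-measure $1/q$, each of which covers all constraints. If $\varphi$ is unsatisfiable, every set $C$ of labels satisfies*

$$(1-\pi(C))^t\operatorname{cov}(C)\le\eta.$$

*Proof.* Extend a satisfying assignment by $x_*=0$. The sets $\{(v,x_v+\sigma):v\text{ a variable}\}$, $\sigma\in\mathbb Z_q$, form the required partition.

Now let $\varphi$ be unsatisfiable. If $\pi(C)>1/(\eta^2q)$, then $(1-\pi(C))^t\le e^{-1/\eta}\le\eta$.

Otherwise, the number of labels of $C$ on the three variables of a random constraint has mean $3q\pi(C)\le3/\eta^2$. It therefore exceeds $6/\eta^3$ for at most a fraction $\eta/2$ of the constraints.

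For each variable $v$, including $*$, choose independently a value $x_v$ uniformly from its labels in $C$, or arbitrarily if it has none. The assignment $v\mapsto x_v-x_*$ satisfies each of the remaining covered constraints with probability at least $(\eta^3/6)^3$. Hence $(\operatorname{cov}(C)-\eta/2)(\eta^3/6)^3\le\gamma$, which gives $\operatorname{cov}(C)\le\eta$. □

**The instance.** Let two formulas $\varphi_0,\varphi_1$ be given. Form their constraint lists, with disjoint label sets $\Lambda_0,\Lambda_1$ and distributions $\pi_0,\pi_1$. By repeating the lists, we may assume that both have the same even length $E\ge1/\eta$. Put

$$n:=(|\Lambda_0|^t+|\Lambda_1|^t)E+3,\qquad L:=n^{\lceil1/\varepsilon\rceil}.$$

For $g\in\{0,1\}$, a *piece* of part $g$ is a triple $d=(g,e,i)$ with $1\le e\le E$ and $1\le i\le L$. Let $Z_g$ consist of all tuples $(d,l_1,\dots,l_t)$, where $d$ is a piece of part $g$ and $l_1,\dots,l_t\in\Lambda_g$. Under the measure $\mathbb P^g$ on $Z_g$, these entries are independent, $d$ is uniform, and each label has distribution $\pi_g$.

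A *block* consists of $L$ tuples that differ only in $i$. Its $\mathbb P^g$-measure is at most $1/E\le\eta$.

Order $Z_g$ by increasing $e$, keeping each block consecutive. Insert a new element $o_g$ between the tuples with $e\le E/2$ and those with $e>E/2$. Let $Z$ be the concatenation of the two resulting ordered sets.

Identify all labels and pieces with distinct positive integers. Represent $o_0$ and $o_1$ by distinct vectors of $t+1$ unused positive integers. For each piece $d=(g,e,i)$ and each term $T$ of constraint $e$ in part $g$, take the polynomial

$$f_{d,T}(x_0,\dots,x_t)=(x_0-d)^2\prod_{h=1}^t\prod_{l\in T}(x_h-l)^2.$$

Its zero set $K_{d,T}$ consists of the tuples in $Z_g$ that have the piece $d$ or a label in $T$. It contains neither $o_0$ nor $o_1$. Since $1/E+t\pi_g(T)\le2\eta$,

$$K_{d,T}\text{ lies in a union of blocks of }\mathbb P^g\text{-measure at most }2\eta.\tag{4}$$

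These zero sets are pairwise incomparable. If $T\ne T'$, choose $l\in T\setminus T'$ and a piece $d''\ne d'$ of part $g$. Then $(d'',l,\dots,l)\in K_{d,T}\setminus K_{d',T'}$. If $T=T'$ and $d\ne d'$, use $(d,l,\dots,l)$ with $l\in\Lambda_g\setminus T$.

We apply Proposition 3.3 with $r=t+1$ and $D=6t+2$, and identify $Z$ with its image. The dimension $s$ depends only on $\eta$ and $q$, and

$$L\le k\le(2q^3+s)EL.\tag{5}$$

Finally, put $\Xi=Z\cup\{0\}$ and

$$\mathbb P^\circ:=2\tau\,\mathbb P^0+2\tau\,\mathbb P^1+(1-4\tau)\delta_{o_0},\qquad
\mathbb P:=(1-\eta)\mathbb P^\circ+\tfrac\eta3(\delta_0+\delta_{o_0}+\delta_{o_1}).$$

Then $\mathbb P$ has support $\Xi$ and $\alpha(\mathbb P,\mathbb P^\circ)\le\eta$. The construction takes polynomial time.

**Proposition 4.3.** *If one of $\varphi_0,\varphi_1$ is unsatisfiable, then $\Delta_n\le\tau+5\eta$.*

*Proof.* Let $\varphi_{g'}$ be unsatisfiable and put $g=1-g'$. Let $\mathbb Q'$ be $\mathbb P^{g'}$ conditioned on $i=1$. The measure

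$$\mathbb Q:=2\tau\,\mathbb Q'+\tau\delta_0+\tau\delta_{o_g}+(1-4\tau)\delta_{o_0}$$

has at most $n$ atoms, and

$$\mathbb P^\circ-\mathbb Q=2\tau(\mathbb P^{g'}-\mathbb Q')+\tau(2\mathbb P^g-\delta_0-\delta_{o_g}).\tag{6}$$

Fix $B\in\mathcal B$, and let $J,F,I,K$ be as in (3).

We first treat part $g'$. Let $C\subset\Lambda_{g'}$ be the union of the terms of this part that occur in $J$. Let $A$ be the set of tuples in $Z_{g'}$ without a label in $C$. Let $A'\subset A$ consist of those whose constraint is not covered by $C$. Both are unions of blocks, and

$$A'\subset Z_{g'}\setminus K_J\subset A.$$

By Lemma 4.2,

$$\mathbb P^{g'}(A\setminus A')=(1-\pi_{g'}(C))^t\operatorname{cov}(C)\le\eta.$$

The interval $F\cap I$ splits at most two blocks. By (3) and (4), the set $B\cap Z_{g'}$ therefore lies between two unions of blocks whose measures differ by at most $\eta+2\eta+2\eta$. The measures $\mathbb P^{g'}$ and $\mathbb Q'$ agree on unions of blocks. Thus $|\mathbb P^{g'}(B)-\mathbb Q'(B)|\le5\eta$.

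Next we show that $|2\mathbb P^g(B)-\delta_0(B)-\delta_{o_g}(B)|\le1+4\eta$.

- If $B$ contains exactly one of $0$ and $o_g$, this is immediate.
- If it contains both, then $J=\emptyset$, $F=Z$ and $o_g\in I$. So $B$ contains everything before $o_g$, and $\mathbb P^g(B)\ge1/2$.
- If it contains neither, the interval $F\cap I$ lies on one side of $o_g$. By (4), $\mathbb P^g(B)\le1/2+2\eta$.

Now (6) yields $\alpha(\mathbb P,\mathbb Q)\le\tau+14\tau\eta+\eta\le\tau+5\eta$. □

**Proposition 4.4.** *If $\varphi_g$ is satisfiable, every probability measure $\mathbb Q$ on $\Xi$ with at most $\eta EL$ atoms satisfies*

$$\alpha(\mathbb P,\mathbb Q)\ge2\tau-3\eta+\tfrac12\big(\mathbb Q(Z_g)-\mathbb Q(Z_{1-g})\big).$$

*Proof.* Take the partition of $\Lambda_g$ from Lemma 4.2. Each tuple has labels in at most $t=\eta q$ of its $q$ classes. Hence, for some class $C$, the set $Y$ of tuples with a label in $C$ satisfies $\mathbb Q(Y)\le\eta$. Also $\mathbb P^g(Y)\le t/q=\eta$.

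For each piece $d$ of part $g$, choose a term $T_d\subset C$ of its constraint. Call $d$ *occupied* if it is the piece of an atom of $\mathbb Q$. At most a fraction $\eta$ of the pieces of part $g$ is occupied. We use Proposition 3.2(a) to form two polyhedra, both missing the origin.

The polyhedron $B_1$ removes $K_{d,T_d}$ for all occupied $d$. It removes all atoms of $\mathbb Q$ in $Z_g$, and nothing outside $Y$ and the occupied pieces. Therefore

$$\mathbb P^\circ(B_1)\ge1-4\tau\eta,\qquad\mathbb Q(B_1)=\mathbb Q(Z_{1-g})+\mathbb Q(\{o_0,o_1\}).$$

The polyhedron $B_2$ removes $K_{d,T_d}$ for all unoccupied $d$ of part $g$, and all zero sets of part $1-g$. The latter cover $Z_{1-g}$, because every constraint has a term. It keeps all atoms of $\mathbb Q$ in $Z_g\setminus Y$. Therefore

$$\mathbb P^\circ(B_2)\le1-4\tau+2\tau\eta,\qquad\mathbb Q(B_2)\ge\mathbb Q(Z_g)-\eta+\mathbb Q(\{o_0,o_1\}).$$

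Adding the errors on $B_1$ and $B_2$ gives

$$2\alpha(\mathbb P^\circ,\mathbb Q)\ge4\tau-6\tau\eta-\eta+\mathbb Q(Z_g)-\mathbb Q(Z_{1-g}).$$

The assertion follows from $\tau\le1/4$ and $\alpha(\mathbb P,\mathbb P^\circ)\le\eta$. □

*Proof of Theorem 4.1.* Put $c=\eta/(2q^3+s)$. By (5), $n\le k^\varepsilon$ and $ck\le\eta EL$.

Suppose that $\varphi_g$ is satisfiable and $\varphi_{1-g}$ is not. By Proposition 4.3 the instance is admissible. By Proposition 4.4 and $\varepsilon\ge5\eta$, every valid output satisfies $\mathbb Q(Z_g)<\mathbb Q(Z_{1-g})$. An algorithm for the task thus identifies the satisfiable formula whenever exactly one of two is satisfiable. We stop it at its polynomial time bound and answer arbitrarily if no such comparison results.

It remains to apply Selman's self-reduction argument [18]. Given $\varphi$, substitute $0$ and $1$ for its first variable, select one of the two formulas in this way, and continue with the next variable. If the current formula is satisfiable, so is the selected one. Thus $\varphi$ is satisfiable exactly when the final assignment satisfies it, and P = NP.

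For a randomized algorithm, repeat each selection polynomially often and take the majority. The final check excludes false positive answers, so NP = RP. □

**Remark 4.5.** *The injective map $\xi\mapsto(\langle a^j,\xi\rangle)_{j\le k}$ turns the polyhedral discrepancy into the rectangular discrepancy in $\mathbb R^k$. Hence Theorem 4.1 also holds for rectangles when the dimension $s=k$ is part of the input. The same applies to Theorem 6.1 below.*

## 5 Redistribution algorithm with an oracle

We now assume that the normals $a^j$ are given and that mixed-integer linear programs can be solved by an oracle.

The oracle can find a trace maximizing $|\mathbb Q_1(B)-\mathbb Q_2(B)|$ for two given measures on $\Xi$. To see this, introduce a binary variable for each of the at most $2k(N+1)$ traces of half-spaces with normals $\pm a^j$. Introduce another for each scenario. Linear inequalities express that a scenario is kept exactly when no selected half-space excludes it.

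Dropping the bound on the number of atoms in (2) gives a useless relaxation, since $\mathbb Q=\mathbb P$ solves it. We obtain a useful one by asking for closeness to many small samples at once. For $\eta\in(0,1)$ put

$$\rho(n):=\Big\lceil\frac{n\log(2k+3)+\log(20N)}{2\eta^2}\Big\rceil.$$

**Algorithm 5.1.** *Redistribution against samples.*

Step [1]: *Draw $N$ independent samples of size $r=\rho(n)$ from $\mathbb P$. Denote their empirical measures by $\mathbb S_1,\dots,\mathbb S_N$.*

Step [2]: *Find a probability measure $\bar{\mathbb Q}$ on $\Xi$ that minimizes $\max_i\alpha(\mathbb S_i,\bar{\mathbb Q})$.*

Step [3]: *Return the empirical measure $\mathbb Q$ of $\rho(r)$ independent draws from $\bar{\mathbb Q}$.*

**Theorem 5.2.** *Let $1\le n\le N$. With the oracle, Algorithm 5.1 runs in expected time polynomial in the input size and $1/\eta$. It returns a measure with $O(\eta^{-4}n\log^2(2kN))$ atoms. With probability at least $3/4$, this measure satisfies $\alpha(\mathbb P,\mathbb Q)\le\Delta_n+3\eta$.*

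*Proof.* Step [2] is a linear program in $N+1$ variables. Its inequalities have polynomial encoding length, and the oracle separates them. It is therefore solvable in polynomial time by the equivalence of separation and optimization [9]. Drawing from a rational distribution takes expected polynomial time. The bound on the number of atoms follows from the definition of $\rho$.

Let $\mathbb Q^*$ solve (2). Let $S$ be its support and $S_i$ the support of $\mathbb S_i$. Consider the following events.

(i) For every $i$, we have $|\mathbb S_i-\mathbb P|\le\eta$ on $\mathcal A(S)$.

(ii) For every trace $B$, there is an $i$ with $|\mathbb S_i(B)-\mathbb P(B)|\le\eta$.

(iii) For every $i$, we have $|\mathbb Q-\bar{\mathbb Q}|\le\eta$ on $\mathcal A(S_i)$.

By Hoeffding's inequality and Lemma 2.1, event (i) fails with probability at most $1/10$. The same holds for (iii), conditionally on Step [1]. For fixed $B$ and $i$, the inequality in (ii) fails with probability at most $1/50$. By independence, (ii) fails with probability at most $2^N50^{-N}\le1/25$. So all three events hold with probability at least $3/4$, and we assume that they do.

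Apply Lemma 2.1 to $S$. By (i), every trace $B$ satisfies

$$\mathbb S_i(B)\le\mathbb P(B^+)+\eta\le\mathbb Q^*(B^+)+\Delta_n+\eta=\mathbb Q^*(B)+\Delta_n+\eta.$$

The set $B^-$ gives the opposite estimate. Hence the optimal value in Step [2] is at most $\Delta_n+\eta$.

Now fix a trace $B$, choose $i$ by (ii), and apply Lemma 2.1 to $S_i$ instead. Since $\mathbb S_i(B^+)=\mathbb S_i(B)$,

$$\mathbb Q(B)\le\bar{\mathbb Q}(B^+)+\eta\le\mathbb S_i(B)+\Delta_n+2\eta\le\mathbb P(B)+\Delta_n+3\eta.$$

Again $B^-$ gives the opposite estimate. □

## 6 Finding an optimal support

Unless the polynomial hierarchy collapses, the oracle does not suffice when neither extra scenarios nor extra error are allowed.

**Theorem 6.1.** *Fix $s\ge5$ and a rational $\tau\in(0,1)$. Given $W$, a discrete distribution $\mathbb P$ on $\mathbb R^s$ and $n$, it is $\Sigma_2^p$-complete to decide whether $\Delta_n\le\tau$.*

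*Proof.* For fixed $s$, the normals can be computed from $W$ in polynomial time. On a given support, optimal probabilities solve a linear program with coefficients $0,\pm1$, whose right-hand sides have polynomial encoding length. They can thus be chosen of polynomial length. We guess $\mathbb Q$ and quantify universally over polyhedra with bounds among the numbers $\langle a^j,\xi\rangle$, $\xi\in\Xi$. This proves membership in $\Sigma_2^p$.

For hardness we use Lemma A.1 of the Appendix. We are given a graph $(V,\mathcal E)$ of minimum degree at least two, and integers $\ell\ge1$ and $2\le\kappa\le|V|$. The question is whether some set of at most $\ell$ vertices meets every independent set of size $\kappa$.

Put $n=|\mathcal E|+\ell+1$ and $A_0=|V|(|\mathcal E|+1)$. Let $\Gamma$ be the least integer with

$$\Gamma\ge nA_0\quad\text{and}\quad\Gamma(1/\tau-1)\ge A_0+\kappa.$$

Put $A=\Gamma+A_0$ and $\Omega=(\Gamma+\kappa-1)/\tau$. The set $\Xi=Z$ consists of the following scenarios, in this order.

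| Scenarios | Weight $w$ of each |
|---|---|
| one scenario $h$ | $\Omega-A$, which is at least $\kappa$ |
| $4n\Gamma$ *light* scenarios | $1/(4n)$ |
| the edges | $\lvert V\rvert$ |
| the vertices | $1$ |

Let $\mathbb P=w/\Omega$, and number the scenarios by distinct positive integers. As zero sets we take the pairs $\{e,v\}$, where $v$ is an end of the edge $e$, and the pairs $\{h,d\}$, where $d$ is light. A pair $\{x_1,x_2\}$ is the zero set of $(x-x_1)^2(x-x_2)^2$. So Proposition 3.3 applies with $r=1$ and $D=s-1$.

*Suppose that a suitable vertex set $X$ exists.* Let $S=\{h\}\cup\mathcal E\cup X$, so that $|S|\le n$. Define $\mathbb Q$ by leaving the mass of $h$ in place and spreading the remaining mass $A/\Omega$ equally over $S$. For $B\in\mathcal B$,

$$\Omega\,(\mathbb P(B)-\mathbb Q(B))=w(B\setminus\{h\})-A\,\frac{|B\cap S|}{|S|}.\tag{7}$$

We show that the absolute value of (7) is at most $\Gamma+\kappa-1$, which gives $\Delta_n\le\tau$. Let $J,F,I,K$ be as in (3).

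If $B$ contains some but not all of $S$, the absolute value is at most $A-A/n\le\Gamma$.

If $B\supset S$, then $h\in B$ implies that $F=Z$ and that $K_J$ contains no light scenario. There are at least two edges, and $K$ contains at most one. So $I$ contains an edge, and hence all light scenarios. They all belong to $B$, and the absolute value is at most $A_0\le\Gamma$.

If $B\cap S=\emptyset$, then (7) equals $w(B)$. If $B$ contains no light scenario, this is at most $|V|\le\Gamma$. Otherwise $F$ contains all edges and vertices, and it suffices to show that $|B\cap V|\le\kappa-1$. There are two cases.

- If $I$ misses an edge, it misses all vertices. Then $B\cap V\subset K$ has at most one element.
- If $I$ contains all edges, every edge lies in $K_J$ together with one of its ends. Then $B\cap V$ is independent and misses $X$, so it has fewer than $\kappa$ elements.

*Suppose that no suitable vertex set exists.* Let $S\subset\Xi$ have at most $n$ elements. Using Proposition 3.2(a), we find a polyhedron that misses $S$ and has weight at least $\Gamma+\kappa-1/4$. This gives $\Delta_n>\tau$.

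If $S$ contains neither $h$ nor a light scenario, remove all pairs $\{e,v\}$. The remaining weight is at least $\Gamma+\kappa$.

Otherwise, remove $h$ and all light scenarios of $S$ by at most $n$ pairs $\{h,d\}$. Light scenarios of total weight at least $\Gamma-1/4$ remain. Again there are two cases.

- If $S$ misses an edge $e_0$, remove all pairs $\{e,v\}$ with $e\ne e_0$. By the degree condition this removes all vertices. It keeps $e_0$, whose weight is $|V|\ge\kappa$.
- If $S$ contains all edges, then $|S\cap V|\le\ell$. Some independent set $Y$ of size $\kappa$ therefore misses $S$. Remove all pairs $\{e,v\}$ with $v\notin Y$. Among the edges and vertices, exactly $Y$ remains. □

**Corollary 6.2.** *Fix $s\ge5$. Unless the polynomial hierarchy collapses, no polynomial-time procedure transforms $(W,\mathbb P,n)$ into a mixed-integer linear program with optimal value $\Delta_n$. Under the same assumption, $\Delta_n$ cannot be computed in polynomial time with a mixed-integer programming oracle.*

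*Proof.* Feasibility of mixed-integer linear programs is in NP. By Theorem 6.1, either procedure would give $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. □

This explains the absence of a mixed-integer reformulation noted in [11, Section 5]. It is essential that $W$ belongs to the input. For fixed $W$ there are only polynomially many traces, and the decision problem is in NP.

## Appendix

The following result is a form of Rutenburg's theorem on deleting vertices to destroy all cliques of a given size [16]. We include a proof to obtain the side conditions used above.

**Lemma A.1.** *Given a graph of minimum degree at least two and integers $\ell\ge1$ and $2\le\kappa\le|V|$, it is $\Sigma_2^p$-hard to decide whether some set of at most $\ell$ vertices meets every independent set of size $\kappa$.*

*Proof.* For a Boolean formula $\Psi$, it is $\Sigma_2^p$-hard to decide whether there is $x\in\{0,1\}^\ell$ such that $\Psi(x,\cdot)$ is unsatisfiable [19].

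Introduce variables $u_i^0,u_i^1$ for $i\le\ell$, and consider the condition that one of the following holds:

- for some $i$, both $u_i^0$ and $u_i^1$ are false;
- exactly one variable of each pair is true, and $\Psi((u_i^1)_i,y)$ holds.

With auxiliary variables, express this by a formula $\Psi'$ in conjunctive normal form with three literals per clause.

Suppose that at most $\ell$ of the variables $u_i^b$ are forced to be true. If they miss a pair, $\Psi'$ remains satisfiable. Otherwise they encode a vector $x$, and $\Psi'$ remains satisfiable exactly when $\Psi(x,\cdot)$ is.

Form the usual graph of $\Psi'$, cf. [5]. It has two adjacent literal vertices for each variable and a triangle for each clause. Each triangle vertex is joined to the negation of its literal. Let $\kappa$ be the number of variables plus the number of clauses. The literal vertices in independent sets of size $\kappa$ describe exactly the satisfying assignments. Deleting the vertex $\neg u_i^b$ therefore forces $u_i^b$ to be true.

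Finally, replace every vertex other than the $2\ell$ vertices $\neg u_i^b$ by a clique of $\ell+1$ copies, joining copies of adjacent vertices. An independent set uses at most one copy from each clique, and $\ell$ deletions leave at least one. Thus only deletions of the vertices $\neg u_i^b$ have any effect. The resulting graph has minimum degree at least two and answers the original question. □
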